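\documentclass[11pt]{article}
\usepackage[margin=1.07in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{When Is Interval Disclosure Optimal in Auctions with Costly Verification?\\
An Exact Threshold and Sharp Revenue Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study symmetric, independent private disclosure in a second-price auction where each bidder chooses her probability of learning her value at a smooth, strictly convex cost. Values are drawn independently from an absolutely continuous prior with finite mean. Tian (2026a) showed by example that revealing low values and pooling high values can then be suboptimal. Tian (2026b) excluded all interval partitions for regular bounded priors when marginal cost starts at zero. We find the exact boundary: some interval partition is optimal if and only if marginal cost at zero is high enough to deter verification under the policy of Bergemann et al.\ (2022). Below this threshold the entire class falls strictly short, including partitions that induce no verification. We also prove that no policy beats full disclosure by more than $K_N$ times the largest marginal cost, where the best constant $K_N$ decreases from $2$ to $\pi^2/6$ as the number of bidders grows. As costs are scaled to zero, we compute the leading-order gains of the best policy and the best partition. For unbounded priors, neither depends on the prior. For two bidders with uniform values and a class of nearly linear costs, we solve the seller's problem in closed form.
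\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

When can an auctioneer do no better than to sort values into intervals? If bidders learn only what she tells them, one interval suffices. Bergemann, Heumann, Morris, Sorokin, and Winter (2022, henceforth BHMSW) prove that she should reveal values below a quantile that depends only on the number of bidders, and pool the rest. We call this the benchmark policy.

A pooled bidder, however, has a reason to investigate. \citet{Tian2026a} lets her buy a probability $e$ of learning her value at cost $c(e)$. His Theorem~4.1 exhibits an environment, with three bidders, uniform values and $c(e)=e^2/100$, in which no policy with a single top pool is optimal. The December revision goes considerably further \citep[Theorem~2(ii)]{Tian2026b}. It shows that all interval partitions are strictly suboptimal if the prior has a positive continuous density on a bounded interval, $c$ is three times continuously differentiable with $c''>0$ on $(0,1)$, and $c'(0)=0$.

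The last hypothesis is substantive. When $c'(0)=0$, every pool induces some verification, and the seller can profit by adjusting it at the margin. When $c'(0)>0$, she can narrow her pools until nobody verifies. Deterrence of this kind is optimal in other persuasion models, so partitions might be expected to regain their optimality over an intermediate range of costs.

Our first contribution, in Section~\ref{sec:threshold}, shows that there is no such range. Let $A^*$ be the value of learning to a bidder in the benchmark pool when no rival verifies. For any number of bidders, any absolutely continuous prior with finite mean, and any strictly convex cost in $C^1[0,1]\cap C^2(0,1)$,
\[
\text{some interval partition is optimal}\quad\Longleftrightarrow\quad c'(0)\ge A^*.
\]
Below the threshold, partitions are bounded away from optimal revenue. The main new step improves on partitions that deter verification. A rare signal whose mean lies near a pool thins the competition at that pool's bid, which lowers the value of learning in the pool at no first-order loss of revenue. We also give an explicit optimal policy below the threshold for two bidders with uniform values, when $(1-e)c'(e)\le c'(0)$ for all $e$.

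Our second contribution, in Section~\ref{sec:bounds}, measures what is at stake. For all these priors, and all strictly convex $C^1$ costs, no policy raises revenue above full disclosure by more than $K_Nc'(1)$, where
\[
K_N=-N\int_0^1\ln(1-u^{N-1})\,du\in(\pi^2/6,\,2].
\]
This constant cannot be lowered. For the cost $\kappa c$ with $\kappa\to0$, we determine the optimal gain to first order. If the prior is unbounded, it is $\kappa K_N\max_e(1-e)c'(e)$, so a form of the distribution independence found by BHMSW returns. The gain is approached by telling the truth, except that bidders with the highest values occasionally receive a lower report. With an unbounded prior and quadratic cost, the limiting share of this gain available from interval partitions is about $76\%$ for two bidders and $38\%$ for three.

\subsection*{Related Literature}

The closest work is \citet{Tian2026a,Tian2026b}. We take from it the model, the convex-potential argument for equilibrium, and the separability of disjoint pools. The potential reflects the efficiency of information acquisition under private values \citep{BV2002}. The improvement of a pool with interior effort by a mean-preserving split is due to \citet{Tian2026b}; Lemma~\ref{lem:interior} proves it under the weaker hypotheses we need. The revision also gives conditions for recovering benchmark revenue, and the easy direction of our equivalence is a result of that kind.

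For bounded values, the revision further reports results on posterior support and disclosure precision (its Theorem~4 and Proposition~4). These include the finding that nonlocal matching can outperform arbitrarily fine partitions at low costs when $N\ge3$. We know these results only from their summary in that paper's introduction, and we claim no priority where the bounded case of Theorems~\ref{thm:limit} and~\ref{thm:partition-limit} overlaps with them. Unbounded priors, for which we obtain the constant $K_N$, lie outside its equilibrium analysis.

Disclosure that forestalls learning appears in \citet{Wang2017} and \citet{MM2023}. Persuasion of receivers who can test the state is studied by \citet{BRV2020} and \citet{LS2026}. Pooling of distant states arises in \citet{RS2010} and \citet{KCW2025}, and in a sequential auction with learning in \citet{NP2017}. Our two-bidder construction has a truth-or-noise component, as in \citet{LS1994}.

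Section~\ref{sec:model} sets out the model, and Section~\ref{sec:equilibrium} collects the equilibrium tools. Sections~\ref{sec:threshold} and~\ref{sec:bounds} contain the two contributions. Section~\ref{sec:conclusion} concludes.

\section{Economic Environment}\label{sec:model}

\subsection{Values, Signals, and Verification}

One object is sold to $N\ge2$ risk-neutral bidders by second-price auction without a reserve. Values are independent with a common absolutely continuous cdf $F$ on $\mathbb R_+$ that has a finite mean. The support may have gaps, and its supremum $M$ may be infinite. The quantile function $Q(u)=\inf\{x:F(x)\ge u\}$ is strictly increasing and left-continuous on $(0,1)$, and $F(Q(u))=u$. We write $Q_H$ for the quantile function of another cdf $H$.

A \emph{policy} $\pi$ is a distribution over posteriors whose average is $F$. Each bidder privately and independently receives a posterior $\mu$ about her own value, with mean $m(\mu)$. We often describe a signal by its probability times its posterior.

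The bidder then chooses a hidden effort $e\in[0,1]$ at cost $c(e)$. Throughout, $c\in C^1[0,1]$ is strictly convex, with $c(0)=0$ and $c'(0)\ge0$. With probability $e$, independently of her value given $\mu$, she learns her value and bids it. Otherwise she bids $m(\mu)$.

Define
\[
\phi(u)=u^{N-1},\qquad \Phi_H(v)=\int_0^v\phi(H(x))\,dx,\qquad
\Delta_\mu(x)=\mu([0,x])-\one\{m(\mu)\le x\}.
\]
Integrals in $x$ without limits are over $\mathbb R_+$. Note that $\int\Delta_\mu\,dx=0$ and $\int|\Delta_\mu|\,dx=\int|v-m(\mu)|\,d\mu\le2m(\mu)$. Against rival bids with cdf $H$, a bidder with expected value $v$ earns $\Phi_H(v)$. Her \emph{acquisition value} is therefore
\begin{equation}\label{eq:A}
A(\mu,H)=\int\Phi_H\,d\mu-\Phi_H(m(\mu))=-\int\phi(H)\Delta_\mu\,dx\ge0.
\end{equation}

\begin{definition}[Verification Equilibrium]
A symmetric equilibrium for $\pi$ is a measurable rule $e(\cdot)$ and a bid cdf $H$ such that $e(\mu)$ maximizes $eA(\mu,H)-c(e)$ for $\pi$-almost every $\mu$, and
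\begin{equation}\label{eq:H}
H=F-\int(1-e(\mu))\Delta_\mu\,\pi(d\mu).
\end{equation}
\end{definition}

Thus effort is zero if $A\le c'(0)$, is one if $A\ge c'(1)$, and solves $c'(e)=A$ otherwise.

\subsection{Revenue and the Benchmark}

With $\Psi(u)=1-Nu^{N-1}+(N-1)u^N$, expected revenue is
\[
R(H)=\int\Psi(H)\,dx=-\int_0^1Q_H(u)\Psi'(u)\,du.
\]
The \emph{gain} of a policy over full disclosure is $\G(\pi)=R(H)-R(F)$, where $H$ is its equilibrium bid cdf. Let $\G^*(c)$ be the supremum of the gain over all policies. We shall use the nondecreasing function
\[
w(u)=\frac{\Psi''(u)}{\phi'(u)}=N\Bigl(N-1-\frac{N-2}{u}\Bigr)\le N.
\]
Its sign shows that $\Psi$ is strictly concave below $q^\dagger=(N-2)/(N-1)$ and strictly convex above it.

An \emph{interval partition} is a finite or countable family of disjoint open subintervals of $(0,1)$, called \emph{pools}. A bidder whose quantile $F(v)$ lies in a pool is told only which pool it is. Every other bidder is told her value. Let $\G^{\rm IP}(c)$ be the supremum of the gain over interval partitions, and let $\pi_q$ have the single pool $(q,1)$.

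The benchmark cutoff $q^*$ maximizes
\[
\chi(q)=\frac{\Psi(q)}{1-q}=1+q+\dots+q^{N-2}-(N-1)q^{N-1}.
\]
For $N=2$ we have $q^*=0$. For $N\ge3$, the ratio $\chi'(q)/q^{N-2}$ is strictly decreasing and changes sign in $(0,1)$. In both cases $\chi'>0$ below $q^*$ and $\chi'<0$ above it.

By \citet[Theorem~1]{BHMSW2022}, the distribution of posterior means under $\pi_{q^*}$ maximizes $R$ over all mean-preserving contractions of $F$. Bounded support is not needed. Indeed, the concave envelope $\widehat\Psi$ equals $\Psi$ up to $q^*$ and is affine afterwards. Any contraction $H$ satisfies $R(H)\le-\int Q_H\widehat\Psi'\le-\int Q\widehat\Psi'$, and the benchmark attains the last expression.

\section{Equilibrium, Ranks, and Interval Pools}\label{sec:equilibrium}

\subsection{Equilibrium and a Rank Representation of Revenue}

We first check that the equilibrium theory of \citet[Section~3]{Tian2026a} extends to unbounded values. Put
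\[
\gamma=\max_{0\le e\le1}(1-e)c'(e)>0.
\]

\begin{lemma}[Existence and uniqueness]\label{lem:eq}
Every policy has a symmetric equilibrium, unique up to null sets. It satisfies $(1-e)A\le(1-e)c'(e)\le\gamma$ at almost every posterior, and
\begin{equation}\label{eq:budget}
\int\phi(H)(H-F)\,dx=\int(1-e)A\,d\pi.
\end{equation}
\end{lemma}

\begin{proof}
Let $H_e$ be given by \eqref{eq:H}. The functional $\int c(e)\,d\pi+N^{-1}\int(H_e^N-1)\,dx$ is finite and convex on $\{e\in L^2(\pi):0\le e\le1\}$. It is norm-continuous by dominated convergence, so it attains its minimum on this weakly compact set. Its derivative from $e$ toward $\tilde e$ is $\int[c'(e)-A(\mu,H_e)](\tilde e-e)\,d\pi$. Hence a minimizer is an equilibrium.

For two equilibria, optimality gives $(e-\tilde e)[A(\mu,H)-A(\mu,\tilde H)]\ge0$. Integration yields $\int[\phi(H)-\phi(\tilde H)](H-\tilde H)\,dx\le0$. Thus $H=\tilde H$, and the efforts agree. Finally, $e<1$ implies $A\le c'(e)$, and \eqref{eq:budget} follows from \eqref{eq:A} and \eqref{eq:H} for any effort rule.
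\end{proof}

Consider one bidder in equilibrium. Let $Y$ indicate successful verification, so that her bid is $B=Yv+(1-Y)m(\mu)$. Her value rank and bid rank are
\[
V=F(v),\qquad U=H(B-)+\xi\,[H(B)-H(B-)],
\]
where $\xi$ is an independent uniform variable on $[0,1]$. Both ranks are uniform, with $v=Q(V)$ and $B=Q_H(U)$ almost surely. Conditioning on $(\mu,Y,B,\xi)$ shows that, for bounded measurable $\omega$,
\begin{equation}\label{eq:martingale}
\E[\omega(U)(v-B)]=0,\qquad
\E\bigl[\omega(U)(\Phi_H(v)-\Phi_H(B))\bigr]=\E[\omega(U)(1-Y)A].
\end{equation}
For $\beta\in\{\phi,\Psi'\}$, define by oriented integrals
\begin{equation}\label{eq:D}
\D_\beta(u,v)=\int_{Q(u)}^v[\beta(F(x))-\beta(u)]\,dx=\int_u^{F(v)}[v-Q(t)]\,\beta'(t)\,dt.
\end{equation}
If $F(v)=u$, both quantities vanish. Otherwise $\D_\phi>0$, and $\D_{\Psi'}/\D_\phi$ is a weighted average of $w$ between $u$ and $F(v)$.

\begin{lemma}[Rank representation]\label{lem:rank}
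For every policy,
\[
\G(\pi)=\E\bigl[v(\Psi'(V)-\Psi'(U))\bigr]=\E\D_{\Psi'}(U,v),\qquad
\E\D_\phi(U,v)\le\int(1-e)A\,d\pi\le\gamma.
\]
In particular, $\G(\pi)\le N\int(1-e)A\,d\pi$.
\end{lemma}

\begin{proof}
Since $Q(U)$ and $v$ have the same law, $\E\int_{Q(U)}^v\beta(F)\,dx=0$. By \eqref{eq:martingale},
\[
\E\D_\beta(U,v)=\E[v(\beta(V)-\beta(U))]=\int_0^1\beta\,(Q-Q_H)\,du.
\]
For $\beta=\Psi'$ this is the gain. For $\beta=\phi$ it equals $N^{-1}\int(H^N-F^N)\,dx$, which by convexity is at most the left side of \eqref{eq:budget}. The last claim uses $w\le N$.
\end{proof}

\subsection{Interval Pools}

For a pool $P=(q_0,q_1)$, let $p=q_1-q_0$, let $\mu$ be its posterior with mean $m$, and put $D=p\Delta_\mu$. The function $D$ vanishes outside the open interval $J=\{x:q_0<F(x)<q_1\}$. On $J$, at effort $e$,
\begin{equation}\label{eq:pool}
D=F-q_i,\qquad H=q_i+eD,\qquad\text{where $i=0$ for $x<m$ and $i=1$ for $x\ge m$.}
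\end{equation}
Consequently each pool's effort is determined separately \citep[Section~6.2]{Tian2026a}. The gain of a partition is $\sum_Pg(P)$, where $g(P)$ is the gain when $P$ is the only pool. For the same reason, a change of signals confined to an interval of quantiles does not affect pools outside that interval. Full effort gives $g(P)=0$. At zero effort,
\begin{equation}\label{eq:A0}
A=[\phi(q_1)-\phi(q_0)]\int(v-m)_+\,d\mu>0.
\end{equation}

\begin{lemma}[Properties of partitions]\label{lem:pools}
\leavevmode
\begin{enumerate}
\item Every pool has $A\le(N-1)\int_PQ\,du$.
\item Suppose its effort is below one. Then $g(P)>0$ if $q_0\ge q^\dagger$, and $g(P)<0$ if $q_1\le q^\dagger$.
\item Some interval partition attains $\G^{\rm IP}(c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $J$, the function $\phi(H)$ varies by at most $(N-1)p$. Thus \eqref{eq:A} gives $A\le(N-1)pm$, which is (1).

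When $P$ is the only pool, almost surely either $U=V$ or both ranks lie in $P$. If effort is below one, they differ with positive probability. Lemma~\ref{lem:rank} and the sign of $w$ give (2). The same lemma gives
\begin{equation}\label{eq:small}
|g(P)|\le\|\Psi''\|_\infty\,p\int_PQ\,du.
\end{equation}

For $q_0<q_1$, the function $D$ depends continuously in $L^1$ on the endpoints. Effort is the unique solution of an equilibrium condition with closed graph, so it is continuous too. With \eqref{eq:small}, this makes $g$ continuous on $\{0\le q_0\le q_1\le1\}$, where $g=0$ on the diagonal.

Take a maximizing sequence of partitions. List their pools by decreasing length, adding empty pools if necessary. Along a subsequence, the endpoints of the $j$th pool converge for every $j$, and the limits define a partition. By \eqref{eq:small}, pools after the $j$th contribute at most $\|\Psi''\|_\infty\E[v]/j$ in absolute value. The gains therefore converge to that of the limit partition.
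\end{proof}

\section{Impossibility of Interval Optimality below the Deterrence Threshold}\label{sec:threshold}

Let $m^*=\E[v\mid F(v)>q^*]$. By \eqref{eq:A0}, the benchmark induces no verification exactly when $c'(0)$ is at least
\[
A^*=\bigl[1-(q^*)^{N-1}\bigr]\,\E\bigl[(v-m^*)_+\mid F(v)>q^*\bigr]>0.
\]
For uniform values on $[0,1]$, this threshold is $1/8$ with two bidders and $45/512$ with three.

\begin{theorem}[Exact Threshold for Interval Optimality]\label{thm:main}
Let $N\ge2$, let $F$ and $c$ be as in Section~\ref{sec:model}, and suppose $c$ is twice continuously differentiable on $(0,1)$.
\begin{enumerate}
\item If $c'(0)\ge A^*$, the benchmark $\pi_{q^*}$ is optimal among all policies.
\item If $c'(0)<A^*$, then $\G^{\rm IP}(c)<\G^*(c)$. In particular, no policy that reveals low values and pools high values is optimal, whatever its cutoff.
\end{enumerate}
\end{theorem}

The proof uses three lemmas, each of which improves a different kind of partition. Throughout this section, $k=c'(0)$.

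\subsection{Pools That Induce Verification}

\begin{lemma}[Splitting a pool]\label{lem:interior}
Let $c$ be $C^2$ on $(0,1)$. A partition containing a pool with effort $e\in(0,1)$ is not optimal.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the space of bounded measurable $h$ with $\int h\,d\mu=\int vh\,d\mu=0$. For $h\in\mathcal H$, the function $\eta_h(x)=p\int_{[0,x]}h\,d\mu$ is bounded, integrable, and zero outside $J$.

\emph{Claim.} Let $P_0,P_1$ be polynomials, and let $\beta=P_0(H)$ below $m$ and $\beta=P_1(H)$ above $m$. If $\int\beta\eta_h\,dx=0$ for all $h\in\mathcal H$, then $P_0$ and $P_1$ equal the same constant.

To see this, put $\mathcal B(v)=\int_0^v\beta\,dx$. Fubini's theorem gives $\int\beta\eta_h\,dx=-p\int\mathcal Bh\,d\mu$. Hence $\mathcal B$ agrees with an affine function $\mu$-almost everywhere, and by continuity on the support of $\mu$. That support has no isolated points, and $\beta$ is continuous on $J\setminus\{m\}$. So $\beta$ takes a single value at all support points in $J\setminus\{m\}$. Since $e>0$, \eqref{eq:pool} shows that $H$ takes infinitely many values at such points on each side of $m$. The claim follows.

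By the claim, there is $h_1\in\mathcal H$ with $\int\phi(H)\eta_{h_1}\,dx\ne0$. Take any $h_0\in\mathcal H$ with $|h_0|\le1/2$ and $\int\phi(H)\eta_{h_0}\,dx=0$. For $h=h_0+zh_1$ and small $z$, split the pool into the signals $\frac p2(1\pm h)\mu$. Both have mean $m$. Efforts $\bar e\pm t$ produce the bid cdf
\[
\tilde H=H+(\bar e-e)D+t\eta_h.
\]
The half-sum and half-difference of the two equilibrium conditions are
\begin{align*}
\tfrac p2[c'(\bar e+t)+c'(\bar e-t)]+\int\phi(\tilde H)D\,dx&=0,\\
\tfrac p2[c'(\bar e+t)-c'(\bar e-t)]+\int\phi(\tilde H)\eta_h\,dx&=0.
\end{align*}
They hold at $(\bar e,z,t)=(e,0,0)$. There the Jacobian in $(\bar e,z)$ is triangular, with diagonal entries
\[
S=pc''(e)+\int\phi'(H)D^2\,dx>0\qquad\text{and}\qquad\int\phi(H)\eta_{h_1}\,dx\ne0.
\]
The implicit-function theorem supplies policies and equilibria for small $t$ of either sign, with $\bar e'(0)=-S^{-1}\int\phi'(H)D\eta_{h_0}\,dx$. The derivative of revenue at $t=0$ is
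\[
\int[\Psi'(H)-\theta\phi'(H)D]\,\eta_{h_0}\,dx,\qquad \theta=S^{-1}\int\Psi'(H)D\,dx.
\]

If the partition were optimal, this would vanish for every admissible $h_0$. For some $\lambda$, the function $\Psi'(H)-\theta\phi'(H)D-\lambda\phi(H)$ would then integrate to zero against every $\eta_h$ with $h\in\mathcal H$. By \eqref{eq:pool} and the claim, the polynomials
\[
\Psi'(y)-\lambda\phi(y)-\frac\theta e\,\phi'(y)(y-q_i),\qquad i=0,1,
\]
would equal the same constant. Subtracting them gives $\theta=0$, and then $w\equiv\lambda$. This is false for $N\ge3$. For $N=2$, we have $S\theta=2\int HD\,dx=-2pc'(e)<0$, again a contradiction.
\end{proof}

\subsection{Pools That Deter Verification}

At zero effort, the seller cannot adjust verification in both directions. We instead construct better policies that keep every acquisition value at or below $k$.

A pool posterior $\mu$ is atomless and has mass on both sides of its mean. Hence $1$, $v$ and $(v-m)_+$ are linearly independent in $L^1(\mu)$, and there is a bounded function $h$ with
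\begin{equation}\label{eq:tilt}
\int h\,d\mu=\int vh\,d\mu=0,\qquad\int(v-m)_+h\,d\mu=1.
\end{equation}
Moving a small multiple of $h\mu$ between two signals transfers acquisition value without changing their probabilities or means.

\begin{lemma}[Bridging adjacent pools]\label{lem:bridge}
A partition containing pools $(q_0,q)$ and $(q,q_2)$, both with zero effort and with $q>q^\dagger$, is not optimal.
\end{lemma}

\begin{proof}
Index the lower and upper pools by $i=1,2$, with probabilities $p_i$, posteriors $\mu_i$ and means $m_i$. Put $d_i=\int(v-m_i)_+\,d\mu_i$ and $b=Q(q)$. Choose $\alpha\in(0,1)$ with $\alpha m_1+(1-\alpha)m_2=b$, and let $h$ satisfy \eqref{eq:tilt} for $\mu_1$. Fix $z$ such that
\[
z[\phi(q)-\phi(q_0)]>(N-1)\alpha(b-m_1).
\]
For small $t>0$, replace the two pools by the three positive measures
\[
(p_1-\alpha t+zt^2h)\mu_1,\qquad
(\alpha t-zt^2h)\mu_1+(1-\alpha)t\mu_2,\qquad
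(p_2-(1-\alpha)t)\mu_2.
\]
Their means are $m_1$, $b$ and $m_2$. At zero efforts, the bid cdf changes from $q$ to $y_1=q-\alpha t$ on $[m_1,b)$, and from $q$ to $y_2=q+(1-\alpha)t$ on $[b,m_2)$. It is unchanged elsewhere.

The outer signals have acquisition values
\[
[\phi(y_1)-\phi(q_0)]\,[d_1+O(t^2)]\qquad\text{and}\qquad[\phi(q_2)-\phi(y_2)]\,d_2.
\]
Since $\phi'(q)>0$, both are below their original values for small $t$, and hence below $k$. The middle signal has acquisition value
\begin{align*}
&\alpha[\phi(y_1)-\phi(q_0)]d_1+(1-\alpha)[\phi(q_2)-\phi(y_2)]d_2\\
&\qquad+\alpha(b-m_1)[\phi(y_2)-\phi(y_1)]-zt[\phi(y_1)-\phi(q_0)].
\end{align*}
The first line is at most $k$. The second is negative for small $t$, by the choice of $z$ and the bound $\phi(y_2)-\phi(y_1)\le(N-1)t$. Zero effort at all three signals is therefore the equilibrium. Revenue changes by
\[
(m_2-m_1)\bigl[(1-\alpha)\Psi(y_1)+\alpha\Psi(y_2)-\Psi(q)\bigr].
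\]
This is positive because $(1-\alpha)y_1+\alpha y_2=q$ and $\Psi$ is strictly convex near $q$.
\end{proof}

\begin{lemma}[Improving a distorted cutoff]\label{lem:cutoff}
If $q\in[0,1)$, $q\ne q^*$, and the pool of $\pi_q$ has zero effort, then $\pi_q$ is not optimal.
\end{lemma}

\begin{proof}
Let the pool have probability $p=1-q$, posterior $\mu$, mean $m$ and acquisition value $A_0\in(0,k]$.

\emph{Case $q>q^*$.} Put $a=Q(q)<m$ and fix $\varepsilon\in(0,1)$. For small $t>0$, set
\[
y_0=q-(1+\varepsilon)t,\qquad y_1=q+(1-\varepsilon)t.
\]
Let $\nu_t$ be the law of $v$ given $y_0<F(v)<q$. Its mean $a_t$ tends to $a$ by left-continuity of $Q$. Reveal quantiles below $y_0$, and otherwise use the two signals
\[
t\nu_t+t\mu\qquad\text{and}\qquad\varepsilon t\nu_t+(p-t)\mu.
\]
Their means are $b_t=(a_t+m)/2$ and $m_t=m-\varepsilon t(m-a)/p+o(t)$. At zero efforts, revenue is
\[
-\int_0^{y_0}Q\Psi'\,du+b_t[\Psi(y_0)-\Psi(y_1)]+m_t\Psi(y_1).
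\]
Its right derivative at $t=0$ is
\[
-\varepsilon(m-a)[\Psi'(q)+\chi(q)]=-\varepsilon(m-a)p\,\chi'(q)>0.
\]

It remains to check incentives. The acquisition value of the first signal tends to $A_0/2<k$. That of the second, whose posterior we denote by $\mu_t$, is
\[
[\phi(y_1)-\phi(y_0)]\int(b_t-v)_+\,d\mu_t+[1-\phi(y_1)]\int(m_t-v)_+\,d\mu_t.
\]
Write $\Lambda(x)=\int(x-v)_+\,d\mu$, so that $A_0=[1-\phi(q)]\Lambda(m)$. For small $t$, the weight of $\nu_t$ in $\mu_t$ is at most $2\varepsilon t/p$. The preceding expression is therefore at most
\[
A_0+t\phi'(q)\Bigl[2\Lambda\Bigl(\frac{a+m}2\Bigr)-\Lambda(m)\Bigr]+C\varepsilon t+o(t),
\]
where $C$ does not depend on $\varepsilon$. The function $\Lambda$ is convex, with $\Lambda(a)=\Lambda'(a)=0<\Lambda(m)$. It is not affine on $[a,m]$, so the bracket is strictly negative. Also $\phi'(q)>0$. Choosing first $\varepsilon$ and then $t$ small makes zero effort the equilibrium and raises revenue.

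\emph{Case $q<q^*$.} Put $u=q^*$ and take $h$ as in \eqref{eq:tilt}. Choose a bounded $\tilde h$ with $\int\tilde h\,d\mu=0$ and $\int v\tilde h\,d\mu=1$. For small $t>0$ and small $z$, split the pool into
\[
(u-q-t\tilde h-zh)\mu\qquad\text{and}\qquad(1-u+t\tilde h+zh)\mu.
\]
The means are $m-t/(u-q)$ and $m+t/(1-u)$. The zero-effort bid cdf $H_t$ equals $u$ between them and does not depend on $z$. At zero efforts, revenue rises by
\[
t\,\frac{1-q}{u-q}\,[\chi(u)-\chi(q)]>0.
\]

Let $A_-$ and $A_+$ be the two acquisition values against $H_t$. Put $f=F(m)\in(0,1)$ and $j(y)=\phi(y)(y-f)$. By \eqref{eq:budget} and continuity of $F$,
\[
(u-q)A_-+(1-u)A_+=pA_0+t\Bigl[\frac{j(u)-j(q)}{u-q}-\frac{j(1)-j(u)}{1-u}\Bigr]+o(t),
\]
independently of $z$. Now $j(y)=(1-f)y^N-fy^{N-1}(1-y)$. On $(q,1)$, both $y^N$ and $-y^{N-1}(1-y)$ lie strictly below their chords over $[q,1]$; the chord of the latter is $-q^{N-1}(1-y)$. The bracket is thus negative, and the average acquisition value is below $A_0$ for small $t$.

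Finally, $A_+-A_-$ is affine in $z$. As $t\to0$, its intercept tends to zero and its slope tends to
\[
[1-\phi(q)]\Bigl(\frac1{u-q}+\frac1{1-u}\Bigr)>0.
\]
Hence some $z=z(t)\to0$ makes $A_+=A_-<A_0\le k$. Zero effort is then the equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every equilibrium bid distribution is a mean-preserving contraction of $F$. If $k\ge A^*$, the benchmark induces no verification and attains the BHMSW maximum. This proves (1).

For (2), suppose $\G^{\rm IP}(c)=\G^*(c)$. By Lemma~\ref{lem:pools}(3), some partition is optimal among all policies. Delete its pools with full effort, which changes no revenue. By Lemma~\ref{lem:interior}, the remaining pools have zero effort.

A sufficiently short top pool has effort below one and positive gain, by Lemma~\ref{lem:pools}(1)--(2). Hence $\G^*(c)>0$, and at least one pool $(q_0,q_1)$ remains. Equation~\eqref{eq:A0} then gives $k>0$. Moreover $q_1>q^\dagger$, since otherwise deleting this pool would raise revenue.

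Suppose $q_1<1$. By Lemma~\ref{lem:bridge}, no pool begins at $q_1$. There are then points $y>q_1$, arbitrarily close to $q_1$, that lie in no pool. Merge all of $(q_1,y)$ into one pool. For $y$ close to $q_1$, it has zero effort by Lemma~\ref{lem:pools}(1). The merger replaces the nondecreasing, nonconstant function $Q_H$ on $(q_1,y)$ by its average. The weight $-\Psi'$ is strictly decreasing there, so revenue strictly rises by Chebyshev's integral inequality. This contradicts optimality.

Every remaining pool therefore ends at $1$, and the partition is $\pi_{q_0}$. Lemma~\ref{lem:cutoff} gives $q_0=q^*$, and zero effort means $k\ge A^*$.
\end{proof}

\subsection{An Explicit Optimum with Two Bidders}

In the following case we can say exactly what replaces the benchmark. The cost condition holds, for example, when $c(e)=ke+ae^2/2$ with $0<a\le k$.

\begin{proposition}[Closed-form optimal disclosure]\label{prop:two}
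Let $N=2$ and let $F$ be uniform on $[0,1]$. Suppose $k=c'(0)\in(0,1/8)$ and $(1-e)c'(e)\le k$ for all $e$. Put $\theta=2-\sqrt{1+24k}\in(0,1)$. A policy is optimal if and only if its bid distribution is uniform on $[(1-\theta)/2,(1+\theta)/2]$. Such a policy exists, and optimal revenue is $(1+\sqrt{1+24k})/6$.
\end{proposition}

\begin{proof}
Call this bid distribution $H^*$, and note that $24k=(1-\theta)(3-\theta)$. In the coordinate $y=2v-1$, the function $\Phi_{H^*}$ is $T(y)/(8\theta)$ plus an affine function, where $T(y)=y^2-(|y|-\theta)_+^2$. Let $\nu_-,\nu_0,\nu_+$ be uniform on $[-1,-\theta]$, $[-\theta,\theta]$ and $[\theta,1]$. The means of $T$ under them are $\theta$, $\theta^2/3$ and $\theta$.

Draw a signal $s$ uniformly from $[-1,1]$, and define
\[
\zeta=(1-\theta)s^2-\frac{(|s|-\theta)_+^2}{1-\theta},\qquad
\tau=\frac{3-2\theta-\frac32\zeta}{3-\theta},\qquad
\tau_\pm=\frac12\Bigl(\tau\pm\frac{\theta s}{1+\theta}\Bigr).
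\]
Since $0\le\zeta\le1-\theta$, we have $1/2\le\tau\le1$ and $\tau_\pm\ge0$. Give $y$ the posterior
\[
\frac\theta2\delta_s+\frac\theta2\delta_{\theta s}+(1-\theta)\bigl[\tau_-\nu_-+(1-\tau)\nu_0+\tau_+\nu_+\bigr],
\]
where $\delta$ denotes a point mass. Substitution gives
\[
\E[y\mid s]=\theta s,\qquad \E[T(y)\mid s]=\theta^2s^2+8\theta k.
\]
The marginal law of $y$ is a symmetric mixture of $\nu_-,\nu_0,\nu_+$. Its mean of $T$ is $\theta^2/3+8\theta k=\theta\cdot\theta^2/3+(1-\theta)\theta$, so $\nu_0$ has weight $\theta$. The marginal is thus uniform, and we have defined a policy. Its posterior means have law $H^*$, and every signal has acquisition value $k$ against $H^*$. Hence effort is zero, bids have law $H^*$, and $\int H^*(H^*-F)\,dx=k$ by \eqref{eq:budget}.

For any policy, put $X=H-1/2$ on $[0,1]$, so that $\int_0^1X\,dx=0$. Since $\gamma=k$, Lemma~\ref{lem:eq} gives $\int_0^1X(X-x+1/2)\,dx\le k$. With $\lambda=2/(2-\theta)>1$,
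\[
R(H)=\frac14+\int_0^1X^2\,dx\le\frac14+\lambda k+\int_0^1\bigl[\lambda(x-\tfrac12)X-(\lambda-1)X^2\bigr]dx,
\]
with equality for $H^*$. Over $X\in[-1/2,1/2]$, the last integrand is uniquely maximized by truncating $(x-1/2)/\theta$ to that interval. This maximizer is $H^*-1/2$. So $H^*$ is the unique optimal bid distribution, and $R(H^*)=(3-\theta)/6$.
\end{proof}

Under this policy the seller deters verification without revealing any value or creating any atom of bids. Every signal leaves exactly as much uncertainty as the bidder will tolerate.

\section{Sharp Revenue Bounds and Low Verification Costs}\label{sec:bounds}

We now ask how much the seller can gain, and how much of it partitions forgo. This section uses only the assumptions of Section~\ref{sec:model}.

\subsection{A Distribution-Independent Bound}

Let $\bar w(u)=-\Psi'(u)/(1-\phi(u))$. This is the average of $w$ over $[u,1]$ with weight $\phi'$, so it is nondecreasing, with values in $[0,N]$. Since $-\Psi'=N(1-u)\phi'$, integration by parts gives
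\[
K_N:=\int_0^1\bar w\,du=-N\int_0^1\ln(1-u^{N-1})\,du=\sum_{j\ge1}\frac{N}{j((N-1)j+1)}.
\]
The series shows that $K_N$ decreases from $K_2=2$ to the limit $\pi^2/6$.

\begin{theorem}[Sharp Bound on the Gain from Withholding Information]\label{thm:bound}
Every policy satisfies $\G(\pi)\le K_Nc'(1)$. For each $N$ and each unbounded prior, no smaller constant is valid for all costs.
\end{theorem}

\begin{proof}
Fix $x$ and abbreviate $H(x),F(x)$ to $H,F$. Whichever is larger,
\[
\Psi(H)-\Psi(F)=\int_H^F\bar w\,(1-\phi)\,du\le[1-\phi(H)]\int_H^F\bar w\,du.
\]
We have $\E[\bar w(U)\one\{B>x\}]=\int_H^1\bar w\,du$. Since $\bar w$ is nondecreasing and $\Pr(v>x)=1-F$, we also have $\E[\bar w(U)\one\{v>x\}]\le\int_F^1\bar w\,du$. Hence
\[
\Psi(H)-\Psi(F)\le[1-\phi(H)]\,\E\bigl[\bar w(U)(\one\{B>x\}-\one\{v>x\})\bigr].
\]
Integrating in $x$ and applying \eqref{eq:martingale} yields
\[
\G(\pi)\le\E\bigl[\bar w(U)(B-v+\Phi_H(v)-\Phi_H(B))\bigr]=\E[\bar w(U)(1-Y)A].
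\]
On $\{Y=0\}$, effort is almost surely below one, so $A\le c'(1)$. This proves the bound.

For sharpness, take $c(e)=e+\varepsilon e^2/2$ with $0<\varepsilon\le1$, so that $\gamma=1$. Theorem~\ref{thm:limit} below, whose proof does not use the present result, gives $\G^*(\kappa c)/(\kappa c'(1))\to K_N/(1+\varepsilon)$ as $\kappa\downarrow0$. Let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Optimal Revenue When Verification Is Cheap}

Fix $c$ and consider the cost $\kappa c$ as $\kappa\downarrow0$. The constant $\gamma$ continues to refer to $c$. Let $\ell(t)=1-Q(t)/M$, with $\ell\equiv1$ if $M=\infty$, and define
\[
W(u)=\frac{\int_u^1w(t)\ell(t)\phi'(t)\,dt}{\int_u^1\ell(t)\phi'(t)\,dt},\qquad
\Gamma_N(F)=\int_0^1W(u)_+\,du.
\]
The function $W$ is continuous and nondecreasing on $(0,1)$, with $w\le W\le N$. For unbounded priors, $W=\bar w$.

\begin{theorem}[Exact Low-Cost Gain]\label{thm:limit}
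For every prior and cost as in Section~\ref{sec:model},
\[
\lim_{\kappa\downarrow0}\frac{\G^*(\kappa c)}\kappa=\gamma\,\Gamma_N(F).
\]
If the prior is unbounded, the limit is $\gamma K_N$.
\end{theorem}

\begin{proof}
\emph{Step 1: a pointwise comparison.} Fix $u$ and suppose $F(v)>u$. By the first expression in \eqref{eq:D}, the ratio $\D_{\Psi'}(u,v)/\D_\phi(u,v)$ is the average over $x\in[Q(u),v]$ of
\[
\frac{\Psi'(F(x))-\Psi'(u)}{\phi(F(x))-\phi(u)},
\]
with weight $\phi(F(x))-\phi(u)$. The displayed quotient is nondecreasing in $x$ because $w$ is nondecreasing. Hence the ratio is nondecreasing in $v$. Dividing the second expression in \eqref{eq:D} by $v$ and using dominated convergence gives
\begin{equation}\label{eq:ratio}
\D_{\Psi'}(u,v)/\D_\phi(u,v)\ \uparrow\ W(u)\qquad\text{as }v\uparrow M.
\end{equation}
If $F(v)<u$, the ratio is at most $w(u)\le W(u)$. Thus $\D_{\Psi'}(u,v)\le W(u)\D_\phi(u,v)$ for all $v<M$.

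\emph{Step 2: the two ranks converge.} Let $\tau(\kappa)$ be the supremum of $\E|U-V|$ over all policies at cost $\kappa c$. Given $s>0$, uniform continuity provides $r>0$ such that $|x-x'|\le r$ implies $|F(x)-F(x')|\le s$. Suppose $|F(v)-u|\ge2s$. On an interval of length $r$ next to $v$, the first integrand in \eqref{eq:D} for $\beta=\phi$ has absolute value at least $s^{N-1}$. So $\D_\phi(u,v)\ge rs^{N-1}$. Lemma~\ref{lem:rank} gives $\Pr(|U-V|\ge2s)\le\gamma\kappa/(rs^{N-1})$, and therefore $\tau(\kappa)\to0$.

\emph{Step 3: the upper bound.} Fix $\varepsilon>0$. The function $W_+$ extends continuously to $[0,1]$. By the Weierstrass theorem, there is a polynomial in $\phi$, denoted $\omega$, with $W_++\varepsilon\le\omega\le W_++2\varepsilon$. For some $L$, it satisfies $|\omega(u)-\omega(y)|\le L|\phi(u)-\phi(y)|$. Step~1 and Lemma~\ref{lem:rank} give $\G(\pi)\le\E[\omega(U)\D_\phi(U,v)]$.

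Define
\begin{align*}
\sigma(y)&=\E\bigl[(\phi(y)-\phi(U))(\one\{V>y\}-\one\{U>y\})\bigr],\\
\theta(y)&=\E\bigl[\omega(U)(\one\{V>y\}-\one\{U>y\})\bigr].
\end{align*}
The first integrand lies between $0$ and $|\phi(V)-\phi(U)|$, so $0\le\sigma\le(N-1)\tau(\kappa)$. Both ranks are uniform, so $\omega(U)$ may be replaced by $\omega(U)-\omega(y)$ in $\theta$. It follows that $|\theta|\le L\sigma$.

Almost surely,
\begin{align*}
\D_\phi(U,v)&=\int[\phi(F)-\phi(U)](\one\{V>F\}-\one\{U>F\})\,dx,\\
\Phi_H(v)-\Phi_H(B)-\phi(U)(v-B)&=\int[\phi(H)-\phi(U)](\one\{V>F\}-\one\{U>H\})\,dx.
\end{align*}
The first identity gives $\int\sigma(F)\,dx=\E\D_\phi\le\gamma\kappa$. Subtract the second identity from the first, multiply by $\omega(U)$, and take expectations. By \eqref{eq:martingale},
\begin{align*}
&\E[\omega(U)\D_\phi]-\E[\omega(U)(1-Y)A]\\
&\qquad=\int\Bigl\{[\phi(F)-\phi(H)]\theta(F)-\int_H^F\omega(u)[\phi(u)-\phi(H)]\,du\Bigr\}dx.
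\end{align*}
Because $\omega\ge\varepsilon$ and $\phi'\le N-1$, the inner integral is at least $\varepsilon[\phi(F)-\phi(H)]^2/(2(N-1))$. Completing the square bounds the right side by
\[
\frac{N-1}{2\varepsilon}\int\theta(F)^2\,dx\le\frac{(N-1)^2L^2}{2\varepsilon}\,\gamma\kappa\,\tau(\kappa).
\]
Finally, $(1-Y)A\le\kappa c'(1)$, and $Y$ is independent of $V$ given $\mu$. Therefore
\[
\E[\omega(U)(1-Y)A]\le\E[\omega(V)(1-e)A]+\kappa c'(1)L(N-1)\tau(\kappa)
\le\gamma\kappa\int_0^1\omega\,du+o(\kappa).
\]
All errors are uniform over policies. Hence $\limsup\G^*(\kappa c)/\kappa\le\gamma(\Gamma_N(F)+2\varepsilon)$, and $\varepsilon$ was arbitrary.

\emph{Step 4: the lower bound.} Let $e^*$ attain $\gamma$. Fix $I=[y_0,y_1]\subset(0,1)$ and $z<M$ with $F(z)>y_1$. Let $\nu$ be the law of $v$ given $v>z$. For $u\in I$, put
\[
d_\beta(u)=\int\D_\beta(u,v)\,\nu(dv),\qquad r(u)=\frac{c'(e^*)}{d_\phi(u)}.
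\]
The function $r$ is bounded, since $d_\phi(u)\ge\D_\phi(y_1,z)>0$.

The seller reports each bidder's true quantile, with one exception. A bidder with $v>z$ instead receives a report $u\in I$ with subprobability density $\kappa r(u)/(1-F(z))$. This is feasible for small $\kappa$. A report $u\in I$ has density $1+\kappa r(u)$ and posterior
\[
\mu_u=\frac{\delta_{Q(u)}+\kappa r(u)\nu}{1+\kappa r(u)}.
\]
All other reports reveal the value.

Uniformly on $I$, both $m(\mu_u)-Q(u)$ and $\int|\Delta_{\mu_u}|\,dx$ are $O(\kappa)$. By \eqref{eq:H}, $\|H-F\|_1=O(\kappa)$. Since $H$ is monotone and $F$ is uniformly continuous, $\|H-F\|_\infty\to0$. Uniform continuity also gives $\D_\beta(u,m(\mu_u))=o(\kappa)$, and so
\[
-\int\beta(F)\Delta_{\mu_u}\,dx=\int\D_\beta(u,v)\,\mu_u(dv)-\D_\beta(u,m(\mu_u))=\kappa r(u)d_\beta(u)+o(\kappa).
\]
For $\beta=\phi$, this yields $A(\mu_u,H)=\kappa c'(e^*)+o(\kappa)$. Best responses are continuous, so efforts converge to $e^*$ uniformly on $I$. For $\beta=\Psi'$, together with $\int(H-F)^2\,dx=o(\kappa)$, it yields
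\[
\G(\pi)=\int\Psi'(F)(H-F)\,dx+o(\kappa)=\kappa\gamma\int_I\frac{d_{\Psi'}(u)}{d_\phi(u)}\,du+o(\kappa).
\]
By Step~1, the last integrand is at least $\D_{\Psi'}(u,z)/\D_\phi(u,z)\ge w(y_0)$. Letting $z\uparrow M$ and using \eqref{eq:ratio} gives $\liminf\G^*(\kappa c)/\kappa\ge\gamma\int_IW\,du$. Now let $I$ exhaust $\{W>0\}$.
\end{proof}

Each signal can carry at most $\gamma\kappa$ of unrealized acquisition value $(1-e)A$. The number $W(u)$ is the best rate at which the seller can turn that allowance into revenue at rank $u$. She approaches it by giving the bidder a small chance of a very high value. With an unbounded prior, $W>0$ on all of $(0,1)$, so doing this is profitable even at the lowest ranks.

\subsection{The Loss from Interval Disclosure}

Define
\[
\gamma_0=\max_{0\le e\le1}(1-e)c'(e)\,\frac{2-e}{3-2e},\qquad C_N=\int_0^1w(u)_+\,du.
\]
Then $C_2=2$, and $C_N=N\bigl[1-(N-2)\ln\frac{N-1}{N-2}\bigr]$ for $N\ge3$. Also $0<\gamma_0<\gamma$ and $C_N\le\Gamma_N(F)$.

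\begin{theorem}[Low-Cost Gain of Simple Policies]\label{thm:partition-limit}
For every prior and cost as in Section~\ref{sec:model}, the following hold as $\kappa\downarrow0$.
\begin{enumerate}
\item For fixed $n$, the best gain from policies with at most $n$ nondegenerate posteriors is $o(\kappa)$.
\item $\G^{\rm IP}(\kappa c)/\kappa\to\gamma_0C_N$. Consequently,
\[
\frac{\G^{\rm IP}(\kappa c)}{\G^*(\kappa c)}\longrightarrow\frac{\gamma_0\,C_N}{\gamma\,\Gamma_N(F)}<1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), let $\alpha_j$ be the probability of receiving the $j$th nondegenerate posterior and not learning the value. Given that event, $U$ is independent of $V$ and uniform on an interval of length at least $\alpha_j$. Thus $\alpha_j^2/4\le\tau(\kappa)$, with $\tau$ as in Step~2 above. By Lemma~\ref{lem:rank}, the gain is at most $2nNc'(1)\kappa\sqrt{\tau(\kappa)}=o(\kappa)$.

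For (2), absolute continuity makes $F$ differentiable at $Q(u)$ for almost every $u$. Since $Q$ is monotone and $F(Q(u))=u$, we have $0<Q'<\infty$ almost everywhere. Fix $\varepsilon>0$. By the theorems of Egorov and Lusin, there is a compact $Z\subset(0,1)$ of measure at least $1-\varepsilon$ on which $Q'$ is positive and continuous and the difference quotients of $Q$ converge uniformly.

Consider a pool $(q_0,q_0+p)$ whose closure contains a point $u\in Z$, and let $p\to0$. Uniformly in $u\in Z$ and $y\in[0,1]$,
\[
Q(q_0+py)=Q(q_0)+pQ'(u)[y+o(1)].
\]
In the variable $s=(x-Q(q_0))/(pQ'(u))$, the function $\Delta_\mu$ therefore converges in $L^1$ to $d(s)=s-\one\{s\ge1/2\}$ on $[0,1]$, extended by zero. On $J$, we have $F=q_0+p[s+o(1)]$ and $H=F-(1-e)p\Delta_\mu$. Now expand $\phi$ and $\Psi$, using $\int\Delta_\mu\,dx=0$, $\int_0^1s\,d(s)\,ds=-1/24$ and $\int_0^1d(s)^2\,ds=1/12$. Uniformly in $u$ and $e$,
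\begin{equation}\label{eq:local}
A=\frac{p^2Q'(u)\phi'(u)}{24}[3-2e+o(1)],\qquad
g=\frac{(1-e)p^3Q'(u)}{24}[(2-e)\Psi''(u)+o(1)].
\end{equation}
Hence
\begin{equation}\label{eq:localgain}
g=p(1-e)A\Bigl[w(u)\frac{2-e}{3-2e}+o(1)\Bigr].
\end{equation}

For the upper bound, recall that $(1-e)A\le\kappa(1-e)c'(e)$. By \eqref{eq:localgain} and uniform continuity of $w_+$, there is $p_0>0$, independent of $\kappa$, such that pools shorter than $p_0$ that meet $Z$ gain at most $\kappa(\gamma_0C_N+\varepsilon)$ in total. Pools missing $Z$ have total length at most $\varepsilon$, so they gain at most $N\gamma\kappa\varepsilon$ by Lemma~\ref{lem:rank}. At most $1/p_0$ pools remain, and they gain at most $o(\kappa)$ by (1). Thus $\limsup\G^{\rm IP}(\kappa c)/\kappa\le\gamma_0C_N$.

For the lower bound, let $e_0$ attain $\gamma_0$, and put
\[
p(u)=\Bigl[\frac{24\kappa c'(e_0)}{(3-2e_0)Q'(u)\phi'(u)}\Bigr]^{1/2},\qquad u\in Z'=Z\cap[q^\dagger,1].
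\]
Let $u_1=\min Z'$, and let $u_{j+1}$ be the least point of $Z'$ at or above $u_j+p(u_j)$, as long as one exists. For small $\kappa$, the intervals $(u_j,u_j+p(u_j))$ form a finite partition whose closures cover $Z'$. By \eqref{eq:local}, each pool has
\[
\frac A\kappa=c'(e_0)\,\frac{3-2e}{3-2e_0}+o(1).
\]
The leading term decreases in $e$ while $c'$ increases, so the limiting equilibrium condition has the unique solution $e_0$. Efforts therefore converge uniformly to $e_0$. By \eqref{eq:localgain}, the gain is at least $\kappa\gamma_0\int_{Z'}w\,du-o(\kappa)$, and $\int_{Z'}w\,du\ge C_N-N\varepsilon$. Letting $\varepsilon\downarrow0$ proves the limit. The ratio follows from Theorem~\ref{thm:limit}.
\end{proof}

By part (1), even the best single top pool earns a vanishing share of the attainable gain. For three bidders, $C_3=3(1-\ln2)$ and $K_3=6(1-\ln2)$. With any unbounded prior and any admissible cost, partitions therefore earn less than half of the attainable gain in the limit.

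For $c(e)=e^2/2$, we have $\gamma=1/4$ and $\gamma_0\approx0.1889$. With an unbounded prior, the limiting share of partitions is about $0.756$ for $N=2$ and $0.378$ for $N=3$. Since $C_N\to1/2$, it tends to about $0.230$ as $N\to\infty$. In the uniform three-bidder environment of \citet{Tian2026a}, $W(u)=(12u-3)/(1+2u)$. The optimal gain there is $\frac98(1-\ln2)\kappa+o(\kappa)$, and the limiting share of partitions is about $0.504$.

\section{Conclusion}\label{sec:conclusion}

With an absolutely continuous prior and a smooth, strictly convex cost, interval disclosure is optimal exactly when the benchmark policy already deters verification. Once it fails to do so, neither moving the cutoff nor adding pools restores optimality. When verification is cheap, partitions lose a fixed fraction of the attainable gain, and rare understatements of the highest values recover almost all of it.

Our analysis is confined to atomless priors, symmetric independent disclosure, symmetric equilibria, and verification that reveals either the value or nothing. At a fixed cost below the threshold, we have found an exact optimum only in the setting of Proposition~\ref{prop:two}. Extending that solution to other priors and to three or more bidders is a natural next step.

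\end{document}
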